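# The Complete Permutation Automorphism Group of Weakly Decreasing Monomial Codes over Every Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automorphism ensemble decoding has made the symmetries of polar codes a subject of practical interest. Li et al. showed that the affine automorphisms of a binary decreasing monomial code form a block lower-triangular affine (BLTA) group. Their theorem assumes that the permutation is affine, that the field is binary, and that the information set respects an ordering of the variables. We remove all three assumptions. For every code obtained by evaluating a divisor-closed set of monomials on the whole of $\mathbb F_q^n$, we prove that the permutation automorphism group is generated by three explicit kinds of maps, each recognized by a test on exponents. Two such codes are equivalent only if their monomial sets differ by a renumbering of the variables. For evaluation on other Cartesian sets, we prove that every permutation automorphism is block triangular.

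## I. Introduction

Polar codes [1] achieve capacity under successive cancellation decoding, but need stronger decoders at practical lengths. One remedy is to decode several permuted copies of the received word in parallel [2], [3]. This raises the question of which permutations preserve the code.

Bardet et al. [4] described binary polar codes as decreasing monomial codes and showed that lower-triangular affine maps preserve them. Geiselhart et al. [2] enlarged this group to BLTA, and Li et al. [5] proved that there are no further affine automorphisms. Non-affine automorphisms do exist [3]. Ma and Yan [6] gave reduction theorems for the full group and described it for some families built from Reed–Muller (RM) codes.

Over larger fields, polar codes with Reed–Solomon (RS) kernels lead to monomial sets that are closed under divisibility [7]. The full group is classical for RS codes [8] and generalized RM codes [9]; see [10] for RS codes on arbitrary points. For a general divisor-closed set evaluated on $\mathbb F_q^n$, Camps-Moreno et al. [11, Theorem 11] found a subgroup of the affine automorphism group.

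In this paper we determine the full permutation group, and its affine subgroup, for all divisor-closed sets evaluated on $\mathbb F_q^n$. The answer resembles the theorem of Bruns and Gubeladze [12] that graded automorphisms of a polytopal algebra are products of elementary maps, diagonal maps and symmetries. For codes, the corresponding maps do not suffice, even over $\mathbb F_2$. One also needs maps that act only where certain variables take prescribed values.

Section II introduces the codes and the generators. Section III contains the theorems and their proofs, and Section IV concludes.

## II. Background

### A. Weakly Decreasing Monomial Codes

Let $q$ be a power of a prime $p$. The monomials $x^a=x_0^{a_0}\cdots x_{n-1}^{a_{n-1}}$, $a\in[0,q-1]^n$, form a basis of the functions $\mathbb F_q^n\to\mathbb F_q$. Products are reduced by $x_i^q=x_i$. Exponents are compared entrywise, and $e_i$ denotes a unit vector.

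A set $M$ of exponents is a *down-set* if $b\le a\in M$ implies $b\in M$. Following [4], we then call
$$C(M)=\operatorname{span}\{x^a:a\in M\}$$
*weakly decreasing*. The *decreasing* codes of [4], [5] are the binary ones for which $M$ is also closed under replacing a variable by one of smaller index.

The group $Aut(M)$ consists of the permutations $g$ of $\mathbb F_q^n$ with $C(M)\circ g=C(M)$. Its affine elements form $A\text{-}Aut(M)$, which contains all translations and invertible diagonal matrices.

### B. Slices

Single out a variable $z$. The *slices* of $M$ and of $C=C(M)$ are $M^{(t)}=\{a':(t,a')\in M\}$ and $C^{(t)}=C(M^{(t)})$. They decrease with $t$, and $C=\bigoplus_t z^tC^{(t)}$.

For a set $Z$ of $t$ values, put $E_Z(z)=\prod_{v\in Z}(z-v)$. Division by $E_Z$ shows that the subcode vanishing wherever $z\in Z$ is
$$C_Z=E_Z(z)\big(C^{(t)}\oplus zC^{(t+1)}\oplus\cdots\big).\tag{1}$$
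In particular, the restriction of $C_Z$ to any other fiber of $z$ is $C^{(t)}$.

### C. Gates

We call the following permutations *gates*, after the Toffoli and Fredkin gates of reversible computing. To each gate $\gamma$ and exponent $a$ we attach a set $\gamma[a]$ of exponents. Below, $S$ is a possibly empty set of indices, $v\in\mathbb F_q^S$, and $a^S$ is $a$ with its entries in $S$ raised to $q-1$.

1. A *shear* is a map $x_i\mapsto x_i+cx^s$ with $c\ne0$ and $s_i=0$. Here $\gamma[a]$ consists of the reduced exponents of $x^{a-le_i}(x^s)^l$, for $1\le l\le a_i$ with $p\nmid\binom{a_i}{l}$.
2. A *controlled monomial matrix* applies a monomial matrix $\theta$ to the variables outside $S$ where $x_S=v$, and fixes all other points. Write $x^a\circ\theta=\lambda x^{b}$. Then $\gamma[a]=\{a^S,b^S\}$ if $\lambda x^b\neq x^a$, and $\gamma[a]=\emptyset$ otherwise.
3. A *controlled transposition* exchanges two values of a variable $x_i$, $i\notin S$, where $x_S=v$, and fixes all other points. If $a_i\ge1$, the only member of $\gamma[a]$ is $a^S$ with its $i$-th entry replaced by $q-2$. Otherwise $\gamma[a]=\emptyset$.

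For down-sets $L\subseteq D$, a permutation $g$ is *trivial on $D/L$* if $f\circ g-f\in C(L)$ for all $f\in C(D)$. These permutations form a normal subgroup of $Aut(D)\cap Aut(L)$. They lie in $Aut(D')$ for every down-set $D'$ between $L$ and $D$.

**Lemma 1.** *A gate $\gamma$ is trivial on $D/L$ if and only if $\gamma[a]\subseteq L$ for all $a\in D$. In particular, $\gamma\in Aut(M)$ if and only if $\gamma[a]\subseteq M$ for all $a\in M$.*

*Proof.* For shears this is the binomial theorem. For the other gates, let $\delta$ denote the indicator of a point. Then $\delta_v(x_S)$ has leading monomial $\prod_{k\in S}x_k^{q-1}$. Exchanging the values $u,u'$ changes a function of $x_i$ by a multiple of $\delta_u-\delta_{u'}$, which has degree exactly $q-2$.

Hence every exponent in $x^a\circ\gamma-x^a$ lies below a member of $\gamma[a]$. All members of $\gamma[a]$ occur once we lower $a_S$ to $0$ and, for a transposition, $a_i$ to $1$. This lowering does not change $\gamma[a]$. ∎

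For linear shears, the test corresponds to the $p$-Borel movements used in [11]. We will need one more property of a shear with $s_k>0$:
$$\begin{gathered}\text{if }b\in\gamma[a]\text{ and }b_k\le a_k,\text{ then strictly lowering }a_k\text{ gives an }a'\\ \text{and a }b'\in\gamma[a']\text{ with }b'\ge b\text{ and }b'\not\le a'.\end{gathered}\tag{2}$$
Indeed, let $m\in[1,q-1]$ be the reduced exponent of $x_k^{ls_k}$. Take $a'_k=q-1-m$ and the same $l$, so that $b'_k=q-1$.

## III. Analysis on Automorphisms of Weakly Decreasing Codes

### A. Notations and Definitions

Our induction treats several codes at once. Let $\mathcal C$ be a finite list of codes in $\mathbb F_q^X$, where $X$ is a finite set. Consider a bijection $x=(x_i):X\to\prod_iX_i$, with $X_i\subseteq\mathbb F_q$ and $q_i=|X_i|\ge2$. It is a *frame* of $\mathcal C$ if each $C\in\mathcal C$ is spanned by the $x^a$ with $a$ in some down-set $M_C\subseteq\prod_i[0,q_i-1]$. The frame is *standard* if all $X_i=\mathbb F_q$.

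An *$x_i$-line* is obtained by fixing all variables except $x_i$. The *height* of $x_i$ is
$$\mu(x_i)=\sum_{C\in\mathcal C}\ \sum_{a\in M_C}\frac{a_i}{q_i-1}.$$
The variables of greatest height are the *top* variables.

A permutation $\gamma$ of $\prod_iX_i$ is *admissible* if it preserves every $C(M_C)$. Then $\gamma\circ x$ is a frame with the same down-sets. Two standard frames are *linked* if one arises from the other by renumbering variables and applying admissible gates that fix the origin. This is an equivalence relation.

### B. The Main Theorem and Its Reduction

**Theorem 1.** *Let $M,M'\subseteq[0,q-1]^n$ be down-sets, and let $g$ be a permutation of $\mathbb F_q^n$ with $C(M')\circ g=C(M)$. Then*
$$g=\sigma\circ\gamma_1\circ\cdots\circ\gamma_m,$$
*where $\sigma$ is a renumbering of the variables that carries $M$ to $M'$, and the $\gamma_k$ are gates in $Aut(M)$. In particular,*
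$$Aut(M)=\big\langle\,\text{gates }\gamma:\ \gamma[a]\subseteq M\text{ for all }a\in M\,\big\rangle .$$
*If $g$ is affine, each $\gamma_k$ can be taken to be a diagonal matrix or a shear of the form $x_i\mapsto x_i+c$ or $x_i\mapsto x_i+cx_j$.*

We deduce Theorem 1 from the next two theorems, which are proved in Sections III-C and III-D without using it.

**Theorem 2.** *Let $x,y$ be standard frames of $\mathcal C$ in $n\ge1$ variables that vanish at the same point. Then $x$ and $y$ are linked, respectively, to two frames that have a variable in common.*

**Theorem 3.** *Let $x,y$ be any frames of $\mathcal C$, not necessarily standard. For every $\lambda$, the variables of $x$ of height at least $\lambda$ and the variables of $y$ of height at least $\lambda$ determine each other.*

The statement that we prove by induction is the following.

$(\mathrm L_n)$: *Any two standard frames in $n$ variables of the same list, vanishing at the same point, are linked.*

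The induction step uses two lemmas. A map is *unitriangular* if, for some numbering, it has the form $x_i\mapsto x_i+f_i(x_0,\dots,x_{i-1})$ for all $i$.

**Lemma 2.** *In a standard frame, an admissible unitriangular map is a product of admissible shears. If the map fixes the origin, or is linear, the shears can be chosen likewise.*

*Proof.* Compare leading coefficients in the last variable. This shows that the map induced on the other variables preserves all slices, so it is admissible by itself. By induction it suffices to treat a single substitution $x_i\mapsto x_i+f$.

The admissible $f$ form an additive group. Conjugating by diagonal matrices shows that this group is a vector space, stable under $x_k\mapsto\lambda x_k$ for $k\neq i$ and $\lambda\ne0$. It is also stable for $\lambda=0$, since by (1) the map induced on the fiber $x_k=0$ preserves all slices with respect to $x_k$. Interpolating in $\lambda$ for each $k$, we see that the space contains every monomial of $f$. ∎

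**Lemma 3.** *Assume $(\mathrm L_n)$, and fix finitely many pairs $L\subseteq D$ of down-sets in $n$ variables. A permutation $h$ that is trivial on all $D/L$ is a product of gates that are trivial on all $D/L$.*

*Proof.* Write $h=\tau\circ h'$, with $\tau$ a translation and $h'(0)=0$. Apply $(\mathrm L_n)$ to the codes of all down-sets lying between the two members of a pair. It expresses $h'$ as a product of origin-fixing gates that preserve all these codes. Split each monomial matrix with $S=\emptyset$ into a diagonal matrix and a permutation matrix.

For each factor $\gamma$, Lemma 1 applied to $L\cup\{a':a'\le a\}$ gives
$$a\in D,\quad b\in\gamma[a],\quad b\not\le a\quad\Longrightarrow\quad b\in L.\tag{3}$$
It follows that every non-diagonal factor is trivial on $D/L$:

- A shear that fixes the origin has $s\neq0$. The members $b\le a$ of $\gamma[a]$ then lie in $L$ by (2) and (3).
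- For a controlled monomial matrix with $S\ne\emptyset$, lower $a_S$ to $0$ and use (3).
- If a permutation matrix moves $a$ to $b\neq a$, then $b\in L$ by (3). Since $L$ is invariant, also $a\in L$.
- For a controlled transposition, lower $a_S$ to $0$ and $a_i$ to $1$. Then (3) applies unless $S=\emptyset$ and $q\le3$. In that case the gate fixes the origin only if $q=3$ and it is the diagonal map $x_i\mapsto-x_i$.

Diagonal matrices conjugate trivial gates to trivial gates. Hence $h=\tau\circ\Lambda\circ h''$, with $\Lambda$ diagonal and $h''$ a product of trivial gates. So $\tau\circ\Lambda$ is trivial.

The coefficient of $x^a$ in $x^a\circ\tau\circ\Lambda$ shows that $\Lambda$ fixes $x^a$ for $a\in D\setminus L$. Thus $\Lambda$ is trivial, and so is $\tau$. Finally, each one-variable component $\tau_i$ of $\tau$ is trivial, because the monomials of $x^a\circ\tau_i-x^a$ all occur in $x^a\circ\tau-x^a$. ∎

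*Proof that Theorems 2 and 3 imply $(\mathrm L_n)$.* The case $n=0$ is trivial. For $n\geq1$, Theorem 2 lets us assume $x_0=y_0=z$.

By (1), the remaining variables of $x$ and $y$ are frames of one list on the fiber $z=0$, with the slices as down-sets. These frames are linked by $(\mathrm L_{n-1})$. A gate admissible for all slices is admissible for $\mathcal C$, so we may assume $x=y$ on this fiber. The two frames then have the same down-sets, and $y=g\circ x$ for an admissible map
$$g(z,x')=(z,h_z(x')),\qquad h_0=\mathrm{id}.$$

Let $M$ range over the $M_C$. Let $N_1$ be the group of permutations trivial on all $M^{(t)}/M^{(t+1)}$, $0\le t\le q-2$. Let $N_2$ be its normal subgroup of permutations trivial on all $M^{(0)}/M^{(q-1)}$.

*Step 1: $h_c\in N_1$ for $c\ne0$.* Take $f\in C^{(t)}$ and a $t$-set $Z$ avoiding $0$ and $c$. The codeword $E_Z(z)(f\circ h_z-f)$ vanishes for $z\in Z\cup\{0\}$. By (1), $f\circ h_c-f\in C^{(t+1)}$.

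*Step 2: the gates in $N_1$.* For each $M$, refine $M^{(q-1)}\subseteq\dots\subseteq M^{(0)}$ to a chain of down-sets that grows by one exponent at a time. Put
$$\nu(i)=\sum_D\sum_{a\in D}a_i,$$
where $D$ runs over the members of these chains. Call a shear $x_i\mapsto x_i+cx^s$ *descending* if $\nu(k)>\nu(i)$ whenever $s_k>0$. We claim that a gate $\gamma\in N_1$ lies in $N_2$ or is a descending shear. For $q=2$ we have $N_1=N_2$, so let $q\ge3$.

If $\gamma$ is of type 2 or 3, each nonempty $\gamma[a]$ contains a $b$ with $\gamma[b]=\gamma[a]$. For $a\in M^{(0)}$, repeated use of Lemma 1 therefore gives $\gamma[a]\subseteq M^{(q-1)}$.

Let $\gamma$ be a shear with $s_k>0$ and $\nu(k)\le\nu(i)$. It preserves each $C(D)$, so Theorem 3, applied to that one code, gives $\sum_{a\in D}a_k\ge\sum_{a\in D}a_i$. Equality must hold for every $D$. Hence $a_i=a_k$ for all $a\in M^{(0)}\setminus M^{(q-1)}$.

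Suppose that $a\in M^{(0)}$ and that some $b\in\gamma[a]$ lies outside $M^{(q-1)}$. Then both $a$ and $b$ lie in $M^{(0)}\setminus M^{(q-1)}$, so $b_k=b_i<a_i=a_k$. Take $a',b'$ from (2). Since $a'_k\ne a'_i$, we have $a'\in M^{(q-1)}$. Then $b\le b'\in M^{(q-1)}$, a contradiction. This proves the claim.

*Step 3: factoring $g$.* By Lemma 3, Step 2 and the normality of $N_2$, we can write $h_c=u_c\circ v_c$, where $u_c$ is a product of descending shears and $v_c\in N_2$. Take $u_0=v_0=\mathrm{id}$. By Lemma 3 again, $v_c$ is a product of gates in $N_2$.

Apply one such gate on the fiber $z=c\neq0$ only. This fixes the origin and changes each codeword by an element of $\delta_c(z)C^{(q-1)}\subseteq C$, so it is admissible. It is a gate of type 2 or 3, or it is unitriangular.

After these maps are removed from $g$, what remains is the admissible map $(z,x')\mapsto(z,u_z(x'))$. It fixes the origin. It is unitriangular when $z$ comes first and the other variables follow by decreasing $\nu$. Lemma 2 completes the proof of $(\mathrm L_n)$. ∎

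*Proof of Theorem 1.* Compose $g$ with a translation so that $g(0)=0$. Apply $(\mathrm L_n)$ to the frames $\mathrm{id}$ and $g$ of $C(M)$, and move all renumberings to the left. The assertion on affine $g$ is proved at the end of Section III-D. ∎

### C. The Block Triangular Form

We count the leading positions of codewords, as in footprint bounds [13], and compare two frames by doing so in a random order.

*Proof of Theorem 3.* Given a total order on $X$, a *pivot* of $C$ is the first nonzero position of some codeword. There are $\dim C$ pivots.

Fix a variable $y_j$, taking $r$ values. Let $\operatorname{pos}(b)$ be the number of points before $b$ on its $y_j$-line, and let $C^{<t}$ be the subcode of $y_j$-degree less than $t$. A nonzero polynomial of degree less than $t$ has fewer than $t$ roots. So every pivot of $C^{<t}$ has $\operatorname{pos}<t$, and
$$\#\{\text{pivots }b\text{ of }C:\operatorname{pos}(b)<t\}\ge\dim C^{<t}.\tag{4}$$
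Taking complements and summing over $t\geq1$ and $C$ gives
$$\Phi:=\sum_{C\in\mathcal C}\ \sum_{b\text{ pivot of }C}\operatorname{pos}(b)\le(r-1)\mu(y_j).\tag{5}$$

Now number the variables of $x$ by decreasing height, breaking ties arbitrarily, and write points in the frame $x$. A *tree order* chooses an order of $X_i$ for each prefix $(b_0,\dots,b_{i-1})$, and compares two points at their first difference. Let $\varepsilon(b)_i$ be the number of values that precede $b_i$ in the order attached to its prefix. Then $\varepsilon$ is a bijection from $X$ to $\prod_i[0,q_i-1]$.

The product of the factors $x_i-v$, over all $i$ and all these preceding values $v$, has its first nonzero position at $b$. It lies in $C$ if $\varepsilon(b)\in M_C$. By counting, the pivots of $C$ are exactly the points with $\varepsilon(b)\in M_C$.

Choose the tree order uniformly at random, so that each $\varepsilon(b)$ is uniform. Suppose that $c$ first differs from $b$ at the index $i=i(b,c)$. Given $\varepsilon(b)=a$, the point $c$ precedes $b$ with probability $a_i/(q_i-1)$. Therefore
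$$\mathbb E\,\Phi=\frac1{|X|}\sum_{(b,c)}\mu(x_{i(b,c)}),$$
where the sum runs over the $(r-1)|X|$ ordered pairs of distinct points on a common $y_j$-line. By (5),
$$\text{the average of }\mu(x_{i(b,c)})\text{ over these pairs is at most }\mu(y_j).\tag{6}$$

We induct upward over the heights $\lambda$ that occur in either frame. The theorem is clear for the smallest. Suppose that it holds for $\lambda$.

If $\mu(y_j)<\lambda$, the $x_i$ of height at least $\lambda$ are constant on $y_j$-lines. If $\mu(y_j)=\lambda$, every pair in (6) has $\mu(x_{i(b,c)})\ge\lambda$, so (6) forces equality for every pair. In both cases, the $x_i$ of height greater than $\lambda$ are constant on $y_j$-lines. They are therefore functions of the variables of $y$ of height greater than $\lambda$. The converse holds by symmetry. ∎

For a top variable $y_j$, the proof gives equality in (6). Consequently:

**(T)** *If $y_j$ is a top variable, then (4) and (5) are equalities for every tree order of $x$, whichever way ties are broken.*

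### D. Finding a Common Variable

In Lemmas 4–7, $x$ and $y$ are frames of $\mathcal C$ whose top variables all range over the same subfield $\mathbb F_r$. By Theorem 3, their top variables are two coordinate systems on the same quotient $Y$ of $X$. Lines of top variables project bijectively to lines of $Y$.

For an exponent $a$ of the top variables of $x$, let $w(a)$ count the pairs $(C,a')$ with $(a,a')\in M_C$. For a top variable $y_j$, (T) says that
$$\Phi=\sum_{b\in Y}w(\varepsilon(b))\operatorname{pos}(b)\quad\text{is the same for all tree orders of }Y.\tag{7}$$

We need three definitions concerning top indices.

*Twins.* Indices $i,k$ are *twins* if $a+e_i\in M_C\Leftrightarrow a+e_k\in M_C$ for all $C$, whenever both exponents are in range. This is an equivalence relation. To move a unit from $i$ to $l$ through a common twin $k$, move it first to $k$ and then to $l$, or make these two moves in the opposite order if entry $k$ is full. On a twin class $K$, membership in $M_C$ depends on $a_K$ only through the sum of its entries.

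*Free sets.* A set $K$ is *free* if membership in each $M_C$ is unchanged when $a_K$ varies among the vectors other than $0$ and $(r-1,\dots,r-1)$. A variable $x_i$ is free if $\{i\}$ is. Every member of a free set is free.

The monomials in $x_K$ other than the highest span the functions with sum zero. So if $K$ is free, each $C$ is a sum of tensor products whose $x_K$-factor consists of the constants, the functions with sum zero, or all functions. Hence *every permutation of the values of $x_K$ is admissible*.

*Cells.* Call $K$ *large* if $|K|\ge2$ and $(r-1)|K|\ge3$, or equivalently if $|K|\geq 2$ and $r^{|K|}>4$. A free set consists of twins. The twin class $K^*$ containing a large free set $K$ is itself free. Indeed, any step $m\to m+1$ between non-extreme sums on $K^*$ can be made by a step between non-extreme vectors on $K$. The *cells* of $x$ are the large free twin classes, together with the singletons of all remaining top indices.

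**Lemma 4.** *Let $A$ be a cell of $x$ and $y_j$ a top variable. The multiset of values of $x_A$ on the $y_j$-line through $b\in Y$ depends only on $x_A(b)$.*

*Proof.* It suffices to compare points $b,b'$ that differ only in one variable $x_k$, $k\notin A$, and lie on different lines $B,B'$. Take $i\in A$, and order the top variables with $i$ first and $k$ last. Put
$$\Omega=\{(l,v):l\text{ a top index},\ v\in\mathbb F_r\setminus\{b_l,b'_l\}\}.$$
For $(l,v)\in\Omega$, count the points of $B$ that first differ from $b$ at $l$ and have value $v$ there. Subtract the same count for $B'$ and $b'$, and call the result $d(l,v)$. Since $|B|=|B'|$, the sum of $d$ over $\Omega$ is zero.

Given $R\subseteq\Omega$, choose a tree order in which $b'$ immediately follows $b$, and in which the values preceding the coordinates of $b$ are exactly those in $R$. Put $a=\varepsilon(b)$. Then $\operatorname{pos}(b)-\operatorname{pos}(b')=\sum_Rd$. Exchanging $b$ and $b'$ gives another tree order and changes no value of $\operatorname{pos}$. By (7),
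$$\big(w(a)-w(a+e_k)\big)\sum_Rd=0.\tag{8}$$

Suppose that $d(l,v)\ne0$ with $l\ne k$, and let $a_l,a_k\le r-2$. Choose $R$ giving the exponent $a$, with $(l,v)\notin R$. One of $R$ and $R\cup\{(l,v)\}$ has nonzero sum. So $w(a)=w(a+e_k)$ or $w(a+e_l)=w(a+e_l+e_k)$. Since the $M_C$ are down-sets, either equality gives
$$(a+e_l,a')\in M_C\ \Longrightarrow\ (a+e_k,a')\in M_C\qquad\text{for all }C,a'.$$
Fix $a_l+a_k$ and all the other entries. The part of $M_C$ on this antidiagonal contributes a nonnegative amount to $\mu(x_k)-\mu(x_l)$. The amount is positive unless that part is empty or is the whole antidiagonal. The two heights are equal, so $l$ and $k$ are twins.

Now suppose that $d(i,\cdot)\ne0$. Then the twin class $K$ of $k$ contains $i$. The function $d$ is supported on the part $\Omega_K$ of $\Omega$ indexed by $K$, which has $(r-1)|K|-1$ elements. As $d$ is nonzero with sum zero, $|\Omega_K|\ge2$, so $K$ is large.

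For the same reason, whenever $0<m<|\Omega_K|$, some $m$-subset of $\Omega_K$ has nonzero sum. By (8), membership in $M_C$ does not change when the sum of $a_K$ goes from $m$ to $m+1$. Thus $K$ is free, so $A=K$. This contradicts $k\notin A$.

Hence $d(i,\cdot)=0$, which says that $x_i$ has the same multiset of values on $B$ and $B'$. This settles the case $A=\{i\}$. If $A$ is large, apply the same conclusion after each permutation of the values of $x_A$. The difference of the two multisets then sums to zero over every set of $r^{|A|-1}$ values, so it vanishes. ∎

**Lemma 5.** *Let $x_i,y_j$ be top variables. Suppose that $x_i$ is not free, or that $r$ is prime and $\{i\}$ is a cell. Then either $x_i$ does not depend on $y_j$, or*
$$x_i=\pi(y_j+f),$$
*where $\pi$ permutes $\mathbb F_r$ and $f$ is an $\mathbb F_r$-valued function of the other top variables of $y$, with $f(0)=0$.*

*Proof.* In both cases $\{i\}$ is a cell. By Lemma 4, $\mathbb F_r$ splits into *parts* such that the values of $x_i$ on each $y_j$-line form one part. The lines over a part $P$ carry the same multiset and tile $\{x_i\in P\}$. So each value in $P$ occurs $r/|P|$ times on each of them.

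We first show that either all parts are singletons or there is only one part. This is clear for prime $r$. If $x_i$ is not free, put $W_t=\sum_{a_i=t}w(a)$. Then $W_t>W_{t+1}$ for some $1\le t\le r-3$.

Suppose that $P\ne P'$ are parts with $|P|\ge2$, and take $s\in P$ and $s'\in P'$. Use tree orders with $x_i$ first and with fixed orders inside its fibers. List the values of $x_i$ starting with a $t$-set $Z$, followed by $s,s'$. Exchanging $s$ and $s'$ decreases $\Phi$ by
$$(W_t-W_{t+1})\sum_{v\in Z}\beta(v)+\kappa,\qquad\beta=\frac r{|P|}1_P-\frac r{|P'|}1_{P'}.$$
Here $\kappa$ accounts for positions inside the two fibers and does not depend on $Z$. By (7), the expression vanishes for every $Z$. Since $0<t<r-2$, the function $\beta$ is constant outside $\{s,s'\}$. It is positive on $P\setminus\{s\}$, so $|P|=r-1$. This does not divide $r\ge4$, a contradiction.

Thus $x_i$ is constant on all $y_j$-lines or injective on all of them. Assume the latter, and let $\tau$ be the permutation of $X$ that adds a nonzero constant of $\mathbb F_r$ to $y_j$. Then $x\circ\tau$ is a frame with the same down-sets as $x$, and $x_i\circ\tau$ is nowhere equal to $x_i$. So $x_i\circ\tau$ cannot be injective on an $x_k$-line, for a top index $k\ne i$. By the dichotomy just proved, applied to the frames $x\circ\tau$ and $x$, it is a function of $x_i$ alone.

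The translations of $y_j$ therefore act on the values of $x_i$, and they act regularly. This gives the stated form, with $\pi(c)$ the value of $x_i$ where $y_j=c$ and the other top variables of $y$ vanish. ∎

**Lemma 6.** *If $x$ has a large cell $A$, then $y$ has a large cell $A'$ such that $x_A$ and $y_{A'}$ determine each other.*

*Proof.* Let $H\subseteq Y$ be obtained by fixing the top variables of $x$ outside $A$, and identify $H$ with $\mathbb F_r^A$. Choose a cell $A'$ of $y$ with $y_{A'}$ not constant on $H$. We claim that
$$b\in H,\quad c\in Y,\quad y_{A'}(b)=y_{A'}(c)\quad\Longrightarrow\quad x_A(b)=x_A(c).\tag{9}$$

Since $A$ is free, every partition of $\mathbb F_r^A$ into $r$-sets, with the other variables held fixed, gives the lines of a top variable of some frame. Such a partition has at least three blocks.

Suppose that (9) fails, with $u=x_A(b)$ and $v=x_A(c)$. Take two further values $s,t$. Choose a partition with $u,s$ in one block, $t$ in a second, and $v$ in a third. Exchanging $s$ and $t$ leaves the line through $c$ unchanged. By Lemma 4 for the cell $A'$, it leaves the multiset of $y_{A'}$ on the line through $b$ unchanged. So $y_{A'}$ agrees at the points $s,t$ of $H$.

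Hence $y_{A'}$ is constant on $H\setminus\{u,v\}$. Repeat the argument with two points of this set in place of $b,c$. Since $|H|\ge8$, we find that $y_{A'}$ is constant on $H$, a contradiction.

By (9), $y_{A'}$ is injective on $H$. So $|A'|\ge|A|$, and $A'$ is large. Also by (9), $x_A$ is not constant when the top variables of $y$ outside $A'$ are fixed. Symmetry gives $|A|\ge|A'|$. Thus $y_{A'}$ takes all its values on $H$, and (9) proves the lemma. ∎

**Lemma 7.** *Let $x_i,y_j$ be top variables with $x_i=\pi(y_j+f)$, where $\pi$ permutes $\mathbb F_r$ and $f$ is $\mathbb F_r$-valued and independent of $y_j$. Then $y_j\mapsto y_j+f$ is admissible.*

*Proof.* Put $\eta=y_j+f$. Take a tree order with $x_i$ first, and let $Z$ be the set of its first $t$ values. The pivots of $C$ with $\operatorname{pos}\ge t$ are exactly the pivots of the subcode $C_Z$ vanishing where $x_i\in Z$. By (T), $\dim C_Z+\dim C^{<t}=\dim C$. These two subcodes meet trivially, so $C=C_Z\oplus C^{<t}$.

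Let $\varphi$ lie in the $t$-th slice of $C$ with respect to $y_j$. Then some $F\in C_Z$ differs from $y_j^t\varphi$ by an element of $C^{<t}$. On each $y_j$-line, $F$ has degree at most $t$, has $\varphi$ as its coefficient of $y_j^t$, and has $t$ known roots. Hence
$$F=\varphi\prod_{v\in\pi^{-1}(Z)}(\eta-v).$$
Since $\varphi$ also lies in all earlier slices, induction on $t$ gives $\eta^t\varphi\in C$. ∎

The last lemma adapts the classical rigidity of RS codes [8] to one variable of a frame.

**Lemma 8.** *Let $x,y$ be standard frames with $x_i=\pi(y_j)$ and $\pi(0)=0$, where $x_i$ is a top variable that is not free. Then $\pi$ is multiplication by a scalar.*

*Proof.* For some $C$ and some $1\le t\le q-3$, the slices with respect to $x_i$ satisfy $C^{(t)}\ne C^{(t+1)}$. The variables $x_i$ and $y_j$ have the same fibers. For a set $Z$ of $t$ fibers and a fiber $v\notin Z$, let $U_t(v)$ be the restriction of $C_Z$ to $v$. By (1) it does not depend on $Z$, and $V(v)=U_t(v)/U_{t+1}(v)$ is nonzero.

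For $v,v'\notin Z$, the rule $F|_v\mapsto F|_{v'}$, $F\in C_Z$, induces an isomorphism $\rho_Z:V(v)\to V(v')$. Indeed, in either frame, (1) identifies it with multiplication by $E_Z(v')/E_Z(v)$ on the quotient of slices.

Take four distinct fibers $v,v',s,s'$ and a set $Z_0$ of $t-1$ others. Then $\rho_{Z_0\cup\{s'\}}^{-1}\rho_{Z_0\cup\{s\}}$ is multiplication by
$$\frac{(v'-s)(v-s')}{(v-s)(v'-s')}.$$
This map is defined without reference to a frame, so $\pi$ preserves cross-ratios. Thus $\pi$ is fractional linear. It permutes $\mathbb F_q$, so it fixes $\infty$ as well as $0$. ∎

*Proof of Theorem 2.* The frames have a common zero, so all maps $\pi$ below fix $0$. By Lemma 2, an admissible substitution $y_j\mapsto y_j+f$ with $f(0)=0$ produces a linked frame. There are three cases.

*Case 1: some top variable is not free.* By symmetry, let it be $x_i$, and take $r=q$. It depends on some top variable $y_j$. Lemmas 5 and 7 let us arrange $x_i=\pi(y_j)$. By Lemma 8, a diagonal matrix then makes the two variables equal.

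In the remaining cases, all top variables of both frames are free. Replace each of them by its *digits*, that is, its coordinates in an $\mathbb F_p$-basis of $\mathbb F_q$. This gives two new frames, since the constants and the functions with sum zero are also spanned by down-sets of monomials in the digits. The digits of one variable form a free set.

Heights are unchanged by this splitting. In either description, the normalized exponent averages $0$, $1/2$ and $1$ over the lowest monomial, the $q-2$ intermediate monomials and the highest monomial, respectively. So Lemmas 4–7 apply to the split frames with $r=p$.

*Case 2: a split frame has a large cell.* Take $A,A'$ from Lemma 6. The digits of one variable are twins, so $A$ and $A'$ correspond to sets of original variables. We have $y_{A'}=\pi(x_A)$, and every permutation of the values of $x_A$ is admissible.

The nonzero vectors are connected by changes of a single coordinate. So $\pi$ is a product of transpositions of nonzero vectors that differ in one coordinate. These are admissible controlled transpositions fixing the origin, and they turn $x_A$ into $y_{A'}$.

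*Case 3: neither split frame has a large cell.* Then $q=p$ or $q=4$, since otherwise the digits of one variable would form a large free set. Fix a top variable $x_i$. It suffices to reach the form $x_i=\pi(y_j+f)$. Lemma 7 with $r=q$ then removes $f$. Since $x_i$ is free, transpositions of nonzero values remove $\pi$.

For $q=p$, Lemma 5 gives this form at once.

Let $q=4$. By Lemma 5 with $r=2$, the digits of $x_i$ are $\mathbb F_2$-linear in the top digits of $y$. Suppose that an $\mathbb F_2$-linear form in $x_i$ equals $\psi(y_j)+\rho$, with $\psi\ne0$ and $\rho$ independent of $y_j$. Choose bases in which this form and $\psi$ are digits. Lemma 7 with $r=2$, followed by conjugation with scalings of $y_j$, shows that
$$y_j\mapsto y_j+c\rho\quad\text{is admissible for all }c\in\mathbb F_4.\tag{10}$$

Let $\chi_1,\chi_2$ be the digits of $x_i$. Using (10), arrange $\chi_1=\psi(y_j)$. Suppose that $x_i$ is not yet injective on $y_j$-lines. After adding $\chi_1$ to $\chi_2$ if necessary, $\chi_2$ does not involve $y_j$. Using (10) again, arrange $\chi_2=\psi'(y_l)$ with $l\neq j$.

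Now (10), applied to $\chi_1+\chi_2$, shows that $y_l\mapsto y_l+c\psi(y_j)$ is admissible. By scaling $y_j$, so is $y_l\mapsto y_l+c\psi(\omega y_j)$, where $\omega\in\mathbb F_4\setminus\mathbb F_2$. Apply the latter map with $\psi'(c)=1$. In the new frame,
$$\chi_1=\psi(y_j),\qquad\chi_2=\psi(\omega y_j)+\psi'(y_l).$$
So in either event $x_i$ is additive in $y$ and injective on $y_j$-lines, which gives the required form. ∎

*Proof of the affine part of Theorem 1.* Let the frames $x,y$ be linearly related. By Theorem 3, a top variable $x_i$ equals $c(y_j+f)$, with $y_j$ a top variable and $f$ linear. By Lemmas 7 and 2, linear shears and a diagonal matrix produce a common variable $z$.

By induction on $n$, as in Section III-B, we may assume that the frames agree on the fiber $z=0$. What remains is a map $(z,x')\mapsto(z,x'+zu)$ with $u\in\mathbb F_q^{n-1}$. It is a product of admissible linear shears by Lemma 2. ∎

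### E. Consequences

**Corollary.** *Let $M,M'\subseteq[0,q-1]^n$ be down-sets.*

1. *$Aut(M)=A\text{-}Aut(M)$ if and only if every gate that passes the test of Lemma 1 is affine.*
2. *$C(M)$ and $C(M')$ are equivalent under permutation and scaling of positions if and only if $M'$ is obtained from $M$ by renumbering the variables.*

*Proof.* The first part follows from Theorem 1. For the nontrivial direction of the second, let $C(M)=u\cdot(C(M')\circ g)$ with $u$ nowhere zero. Add a variable $x_n$, and let $R$ be the code of all functions independent of $x_n$.

Both $(x,x_n)$ and $(g(x),u(x)x_n)$ are frames of the list $(R,\,R+x_nC(M))$. After a translation, they are linked by $(\mathrm L_{n+1})$. The resulting renumbering preserves the down-set of $R$. So it fixes the index $n$ and carries $M$ to $M'$. ∎

The theorem of [5] is a special case of our results. For a binary decreasing code, heights do not increase with the index, and $x_i\mapsto x_i+x_k$ is admissible for $k<i$. Variables of equal height are interchangeable, by the antidiagonal count in Lemma 4. So $A\text{-}Aut(M)$ contains the BLTA group whose blocks are the sets of equal height. Theorem 3 gives the reverse inclusion.

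Neither kind of controlled gate can be omitted from Theorem 1.

*Example 1.* Let $q=2$, with variables $z,u$ and $x_i$, $i\in\mathbb Z/5$. Let $M$ consist of $u$ and the divisors of the five monomials $zx_ix_{i+1}$. By Lemma 1, rotating the $x_i$ only where $z=1$ is an automorphism.

An admissible shear can add only $1$ to $z$, and only $1$ or $z$ to an $x_i$. Admissible renumberings fix $z$ and $u$. Admissible binary controlled transpositions are products of admissible shears by Lemma 2. All these maps act affinely on $(z,x_0,\dots,x_4)$, whereas the controlled rotation is quadratic.

*Example 2.* Let $n=1$, $q\ge4$ and $M=[0,q-2]$. This is the single parity-check code, so $Aut(M)$ is the full symmetric group. Gates of types 1 and 2 generate only the affine group.

## IV. Conclusion

We have given explicit generators for the full permutation group and the affine group of every weakly decreasing monomial code on $\mathbb F_q^n$, and have classified these codes up to equivalence. On other Cartesian sets, Theorem 3 shows that all permutation automorphisms are block triangular, but we have not determined generators there.
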